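\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,lined,noend,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\src}{v_{\mathsf s}}
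\newcommand{\snk}{v_{\mathsf t}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear-Time Algorithm for Online Shortest Paths in Directed Acyclic Graphs
with Bandit Feedback Against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner who picks a source-to-sink path in a directed acyclic graph
$G=(V,E)$ in each of $T$ rounds and sees only the total loss of that path, which an
adaptive adversary keeps in $[-1,1]$. Let $\calX$ be the set of paths. Maiti, Fan,
Jamieson, Ratliff and Farina (2025) obtained regret
$\tilde\calO(\sqrt{|E|T\log(|\calX|/\delta)})$ with probability $1-\delta$ by solving a
convex program over the whole graph in every round. We give an algorithm whose expected
total running time is \emph{linear in $|E|$ plus the total length of the paths it plays}.
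Its regret is $\calO(\sqrt{dT\log(|\calX|/\delta)})$ with probability $1-\delta$, where
$d=|E|-|V|+2\le|E|$ and no logarithmic factor is hidden. Thus learning a shortest path
costs no more, up to a constant factor, than reading the graph and writing down the
decisions.

The algorithm keeps one integer counter per edge and forms no loss estimates. Its analysis
rests on an exact identity derived from the exchangeability of P\'olya urns. As
applications, we obtain output-sensitive algorithms for multi-task bandits, shortest walks,
the Colonel Blotto game and extensive-form games, and for tracking a path that changes over
time.
\end{abstract}

\section{Introduction}

Many sequential decisions, such as routing a packet, dividing a budget or committing to a
strategy in a game, amount to choosing a path in a directed acyclic graph (DAG). In the
online shortest path problem, a learner makes such a choice $\bfx_t$ from the set $\calX$ of
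source-to-sink paths of $G=(V,E)$ in each round $t$. An adversary fixes edge losses $\bfy_t$
at the same moment, and the learner is told only the total $\ip{\bfx_t}{\bfy_t}$. Performance
is measured by the regret against the best single path over $T$ rounds. We are interested in
bounds that hold with high probability, even if the adversary reacts to the learner's past
behavior.

Awerbuch and Kleinberg~\cite{AK04} and Gy\"orgy et al.~\cite{GLLO07} gave polynomial-time
algorithms whose regret grows as $T^{2/3}$. The rate $\sqrt T$ came from the theory of linear
bandits~\cite{DHK07,AHR08,CL12,BCK12}. In particular, Zimmert and Lattimore~\cite{ZL22}
proved that exponential weights with a suitable bias has regret
$\calO(\sqrt{|E|T\log(|\calX|/\delta)})$ with probability $1-\delta$. That algorithm keeps a
weight for each of the possibly exponentially many paths.

Maiti et al.~\cite[Theorem~7]{MFJRF25} matched this bound in polynomial time, up to factors
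logarithmic in $|E|$. Each round of their algorithm minimizes a convex function over a flow
polytope, for example by the ellipsoid method. The later algorithms of Ito et
al.~\cite{IJLMT25} solve a program of the same kind. For layered graphs and oblivious
adversaries, the policy optimization method of Lancewicki and Mansour~\cite{LM25} has a
closed-form update, but it still runs a dynamic program over all edges in each round.
Appendix~\ref{app:related} discusses further work.

A single decision, however, is often much smaller than the graph. A network with $K$ fully
connected layers of width $n$ has about $Kn^2$ edges, whereas a route through it has about
$K$. This leads to the following question.
\begin{quote}
\emph{Is regret $\calO(\sqrt{|E|T\log(|\calX|/\delta)})$ achievable against adaptive
adversaries if a round may take, on average, only as long as it takes to walk along the
chosen path?}
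\end{quote}

\subsection{Contributions and Techniques}

We show that it is, on every DAG. Our algorithm (Theorem~\ref{thm:main}) has regret
\[
\calO\Big(\sqrt{dT\log(|\calX|/\delta)}\Big),\qquad d:=|E|-|V|+2\le |E|,
\]
with probability at least $1-\delta$ against any adaptive adversary. It uses $\calO(|E|)$
words of memory, and its expected running time, preprocessing included, is
\[
\calO\Big(|E|+\bbE\sum_{t=1}^T\|\bfx_t\|_1\Big).
\]
This is the size of the input plus the size of the output. If no path has more than $K$
edges, the running time is $\calO(|E|+KT)$ with certainty. The result improves the main
theorem of~\cite{MFJRF25} in two ways: the amortized cost of a round drops from a polynomial
in $|E|$ to the length of a path, and the extra logarithmic factors disappear from the
regret. To our knowledge, no earlier algorithm attained this regret on general DAGs, even up
to logarithms, in $o(|E|)$ time per round. Table~\ref{tab:main} gives a comparison.

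\begin{table}[t]
\centering\small
\begin{tabular}{lllc}
\toprule
\textbf{Reference} & \textbf{Regret} & \textbf{Time per round} &
\textbf{Adaptive, w.h.p.}\\
\midrule
Zimmert and Lattimore~\cite{ZL22} & $\calO(\sqrt{|E|T\log(|\calX|/\delta)})$ &
at least $|\calX|$ & yes\\
Maiti et al.~\cite{MFJRF25} & $\tilde\calO(\sqrt{|E|T\log(|\calX|/\delta)})$ &
$\mathrm{poly}(|E|,\log T)$ & yes\\
Lancewicki and Mansour~\cite{LM25}$^\ddagger$ & $\tilde\calO(\sqrt{K|E|T}+K^2\sqrt T)$ &
$\calO(|E|)$ & no\\
Ito et al.~\cite{IJLMT25} & $\calO(\sqrt{K|E|T})$ (leading term) & convex program & no\\
\midrule
\textbf{Theorem~\ref{thm:main}} & $\calO(\sqrt{dT\log(|\calX|/\delta)})$ &
$\calO(\text{path length})$ & yes\\
\bottomrule
\end{tabular}
\caption{Regret and running time for bandit shortest paths. Here $K$ is the length of a
longest path and $d\le|E|$. Our time bound is amortized and follows $\calO(|E|)$
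preprocessing. $^\ddagger$Specialized to layered graphs with edge losses in $[0,1/K]$.}
\label{tab:main}
\end{table}

Neither bound can be improved by more than a constant factor in general. On some graphs,
every algorithm with sublinear regret must change $\Omega(KT)$ edges over the course of play
(Proposition~\ref{prop:time}), so it would not help to report only the difference between
consecutive paths. For the graph with $d$ parallel edges, Bacchiocchi et al.~\cite{BCC26}
show that regret $\Omega(\sqrt{dT\log(d/\delta)})$ can be forced with probability $\delta$
when $\delta$ is small and $T$ is large. We do not claim that the regret bound is tight on
each individual graph.

The earlier algorithms are slow because they update weights or cumulative loss estimates,
from which the probabilities of the edges must then be recomputed. A change at one vertex can
alter these probabilities throughout the graph. We store the probabilities themselves, up to
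scale, as an integer flow $\bff$. The learner draws a path by a random walk guided by $\bff$.
With a probability that decreases with the observed loss, it adds this path to $\bff$. The
result is again a flow, so nothing has to be recomputed. Reinforcement rules of this kind are
long established in learning automata~\cite{NT89} and ant colony optimization~\cite{DMC96}.
Our contribution is a version with the above guarantee, and its analysis.

The analysis has three steps. First, we follow the potential
\[
\Phi_\bfx(\bff)=\prod_{e=(u,v)\in\bfx}\frac{\bff[u]-1}{\bff[e]-1}
\]
of a comparator path $\bfx$. Because of the two shifts by one, its expected relative decrease
in a round is \emph{exactly} proportional to the expected regret against $\bfx$ in that
round. There is no variance term to control. Second, we halve the counters whenever they grow
too large. Before each halving we add two simulated paths through every edge, and we show
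that they compensate for the increase of all the potentials at once. Third, we build in
linear time a small starting flow for which every potential is polynomial in $|\calX|$. This
is what yields $\log|\calX|$ in place of the path length, without the centroid decomposition
of~\cite{MFJRF25}.

\section{Preliminaries}

Let $G=(V,E)$ be a DAG with source $\src$ and sink $\snk$, in which every vertex lies on a
path from $\src$ to $\snk$. Parallel edges are allowed. The edges entering and leaving $v$
form the sets $\delta^-(v)$ and $\delta^+(v)$. By a \emph{path} we mean a path from $\src$ to
$\snk$, and we identify it with its indicator vector $\bfx\in\{0,1\}^E$. Its length is then
$\|\bfx\|_1$. We write $\calX$ for the set of paths, $N:=|\calX|$,
$K:=\max_{\bfx\in\calX}\|\bfx\|_1$ and $d:=|E|-|V|+2$. We assume $N\ge2$, as otherwise the
regret is zero.

In round $t$ the adversary picks $\bfy_t\in\bbR^E$. The learner then draws $\bfx_t\in\calX$
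and observes $\ell_t:=\ip{\bfx_t}{\bfy_t}$. The horizon $T$ and the confidence level
$\delta\in(0,1)$ are known, and
\[
\Reg(T):=\max_{\bfx\in\calX}\sum_{t=1}^T\ip{\bfx_t-\bfx}{\bfy_t}.
\]
The adversary may see everything that happened before round $t$, including the learner's
internal random choices. We let $\calF_{t-1}$ be the $\sigma$-algebra generated by this
history together with $\bfy_t$, and put $\bbE_t[\cdot]:=\bbE[\cdot\mid\calF_{t-1}]$. The only
restriction on the losses is the one used in~\cite{MFJRF25}.

\begin{assumption}\label{ass:loss}
$|\ip{\bfx}{\bfy_t}|\le1$ for every round $t$ and every $\bfx\in\calX$.
\end{assumption}

\paragraph{Model of computation.}
We use a word RAM with words of $\calO(\log(|E|T))$ bits. Drawing a uniform integer from a
word-sized range takes constant time. The feedback is accessed only through one toss of a
coin with success probability $(1-\ell_t)/2$, which also counts as one step.

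\medskip
Vertices with a single outgoing edge offer no choice and can be skipped. The routine proof of
the next lemma is in Appendix~\ref{app:contract}.

\begin{lemma}\label{lem:contract}
In $\calO(|E|)$ time one can construct a DAG $H$ with $m$ edges, $2\le m\le2\min\{d,N\}$,
whose paths correspond bijectively to those of $G$. Every loss vector on $G$ induces a loss
vector on $H$ that gives corresponding paths the same loss. A path of $H$ is no longer than
the corresponding path $\bfx$ of $G$, and can be expanded to $\bfx$ in $\calO(\|\bfx\|_1)$
time.
\end{lemma}

\paragraph{General notations.}
A \emph{flow} $\bff$ assigns a nonnegative integer $\bff[e]$ to each edge so that inflow
equals outflow at all vertices other than the source and the sink. We write $\bff[v]$ for the
amount passing through $v$, and $|\bff|:=\bff[\src]=\bff[\snk]$ for the \emph{value} of
$\bff$. A path is a flow of value one. The notation $\bff\ge c$ means that $\bff[e]\ge c$ for
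every edge $e$. The natural logarithm is written $\ln$.

\section{Linear-Time Algorithm for Online Shortest Paths in DAGs}

The algorithm runs on the graph $H$ of Lemma~\ref{lem:contract}, and until
Theorem~\ref{thm:main} all paths, flows and losses refer to $H$. Its state is a flow
$\bff\ge2$ of value at most $M$. The parameter $M\ge8m$ is an even integer that acts as an
inverse learning rate. Section~\ref{sec:reinforce} analyzes the update made after a play.
Section~\ref{sec:refresh} shows how to keep the value below $M$. Section~\ref{sec:main}
supplies the starting flow and proves the main theorem.

\subsection{Reinforcing the Played Path}\label{sec:reinforce}

A flow $\bff\ge1$ defines the usual random walk from the source, which is also used
in~\cite{MFJRF25}. At a vertex $u$ the walk takes the edge $e\in\delta^+(u)$ with probability
$\bff[e]/\bff[u]$. It produces the path $\bfz$ with probability
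\[
\pi_\bff(\bfz):=\prod_{e=(u,v)\in\bfz}\frac{\bff[e]}{\bff[u]}.
\]
We also need paths that contain a prescribed edge $e=(u,v)$. A \emph{scout through $e$} is
obtained by running the above walk from $v$ to the sink and a backward walk from $u$ to the
source. At a vertex $w$, the backward walk takes $e'\in\delta^-(w)$ with probability
$\bff[e']/\bff[w]$.

\begin{lemma}\label{lem:walk}
Let $\bff\ge1$ be a flow. A scout through $e$ equals $\bfz$ with probability
$\pi_\bff(\bfz)\,\bfz[e]\,|\bff|/\bff[e]$. Moreover,
$\sum_{\bfz}\pi_\bff(\bfz)\,\bfz=\bff/|\bff|$.
\end{lemma}

\begin{proof}
Let $\bfz$ contain $e$, and let $Q$ be the product of $\bff[w]$ over the vertices $w$ of
$\bfz$ other than the source and the sink. To produce $\bfz$, the scout makes one choice at
each such vertex and chooses each edge of $\bfz$ except $e$. This has probability
$Q^{-1}\prod_{e'\in\bfz,\,e'\ne e}\bff[e']$. On the other hand,
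$\pi_\bff(\bfz)=(|\bff|Q)^{-1}\prod_{e'\in\bfz}\bff[e']$, which proves the first claim. The
scout's probabilities sum to one, so $\sum_\bfz\pi_\bff(\bfz)\bfz[e]=\bff[e]/|\bff|$.
\end{proof}

If $\bff\ge2$ and $\bfx\in\calX$, then $\bff-\bfx\ge1$ is a flow as well. We define the
potential
\begin{equation}\label{eq:potential}
\Phi_\bfx(\bff):=\frac1{\pi_{\bff-\bfx}(\bfx)}
=\prod_{e=(u,v)\in\bfx}\frac{\bff[u]-1}{\bff[e]-1}\ \ge1 .
\end{equation}
The next lemma is the basis of the whole analysis.

\begin{lemma}\label{lem:identity}
For every flow $\bff\ge2$, path $\bfx$ and vector $\bfh\in\bbR^m$,
\[
\sum_{\bfz\in\calX}\pi_\bff(\bfz)\,\ip{\bfz}{\bfh}\,\Phi_\bfx(\bff+\bfz)
=\Phi_\bfx(\bff)\,\frac{\ip{\bff-\bfx}{\bfh}}{|\bff|-1}.
\]
\end{lemma}

\begin{proof}
Put $\bfg:=\bff-\bfx$, fix a path $\bfz$, and consider the product
$\pi_\bfg(\bfx)\,\pi_{\bfg+\bfx}(\bfz)$. An edge $e$ contributes $\bfg[e]$ to the numerator if
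it lies on exactly one of $\bfx$ and $\bfz$, and $\bfg[e](\bfg[e]+1)$ if it lies on both. In
the same way, a vertex $u$ other than the sink contributes $\bfg[u]$ or $\bfg[u](\bfg[u]+1)$
to the denominator. This description is symmetric in $\bfx$ and $\bfz$, so
\[
\pi_\bfg(\bfx)\,\pi_{\bfg+\bfx}(\bfz)=\pi_\bfg(\bfz)\,\pi_{\bfg+\bfz}(\bfx).
\]
(This is the classical exchangeability of P\'olya's urn, applied at each vertex;
see~\cite{Pem07}.) Dividing by $\pi_\bfg(\bfx)\,\pi_{\bfg+\bfz}(\bfx)$ gives
\[
\pi_\bff(\bfz)\,\Phi_\bfx(\bff+\bfz)=\pi_\bfg(\bfz)\,\Phi_\bfx(\bff).
\]
Multiply by $\ip{\bfz}{\bfh}$, sum over $\bfz$, and apply Lemma~\ref{lem:walk} to the flow
$\bfg$, whose value is $|\bff|-1$.
\end{proof}

Let $\bff_t$ be the flow at the start of round $t$. The learner draws
$\bfx_t\sim\pi_{\bff_t}$, so that $\bfp_t:=\bbE_t[\bfx_t]=\bff_t/|\bff_t|$. After observing
$\ell_t$ it sets
\begin{equation}\label{eq:update}
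\bff_t^+:=\begin{cases}
\bff_t+\bfx_t&\text{with probability }\dfrac{|\bff_t|-1}{M}\cdot\dfrac{1-\ell_t}{2},\\[2mm]
\bff_t&\text{otherwise.}
\end{cases}
\end{equation}
This probability lies in $[0,1]$ by Assumption~\ref{ass:loss}, provided that
$|\bff_t|\le M$.

\begin{lemma}\label{lem:play}
If $\bff_t\ge2$ and $|\bff_t|\le M$, then for every path $\bfx$,
\[
\bbE_t\big[\Phi_\bfx(\bff_t^+)\big]
=\Phi_\bfx(\bff_t)\Big(1-\frac{\ip{\bfp_t-\bfx}{\bfy_t}}{2M}\Big).
\]
\end{lemma}

\begin{proof}
Let $\bfr:=(\mathbf 1_{\delta^+(\src)}-\bfy_t)/2$. Each path uses exactly one edge of
$\delta^+(\src)$, so $\ip{\bfz}{\bfr}=(1-\ip{\bfz}{\bfy_t})/2$ for all $\bfz\in\calX$. By
Lemmas~\ref{lem:identity} and~\ref{lem:walk},
\begin{align*}
\bbE_t\big[\Phi_\bfx(\bff_t^+)\big]-\Phi_\bfx(\bff_t)
&=\frac{|\bff_t|-1}{M}\sum_{\bfz}\pi_{\bff_t}(\bfz)\ip{\bfz}{\bfr}
\big(\Phi_\bfx(\bff_t+\bfz)-\Phi_\bfx(\bff_t)\big)\\
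&=\frac{\Phi_\bfx(\bff_t)}{M}\Big(\ip{\bff_t-\bfx}{\bfr}-(|\bff_t|-1)\ip{\bfp_t}{\bfr}\Big)\\
&=\frac{\Phi_\bfx(\bff_t)}{M}\ip{\bfp_t-\bfx}{\bfr}.
\end{align*}
The last step uses $\bff_t=|\bff_t|\bfp_t$. Since $\bfp_t$ is an average of paths,
$\ip{\bfp_t-\bfx}{\bfr}=-\frac12\ip{\bfp_t-\bfx}{\bfy_t}$.
\end{proof}

Regret against $\bfx$ therefore drives the potential down, while the potential can never fall
below one.

\subsection{Keeping the Counters Bounded}\label{sec:refresh}

The update~\eqref{eq:update} increases the value of the flow, so from time to time we halve
it. Integrality is preserved by the standard technique of rounding along
cycles~\cite{Gab76,Coh95}.

\begin{lemma}\label{lem:halve}
Given a flow $\bfg$ of even value, one can compute in $\calO(m)$ time a flow $\bff'$ of value
$|\bfg|/2$ such that $|2\bff'[e]-\bfg[e]|\le1$ for every edge $e$ and
$|2\bff'[v]-\bfg[v]|\le1$ for every vertex $v$.
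\end{lemma}

\begin{proof}
Split each vertex $v$ other than the source and the sink into an entry and an exit, joined by
an edge that carries $\bfg[v]$. At every vertex of the split graph, the amounts on the
incident edges have an even sum. The edges with odd amounts thus form an undirected graph in
which all degrees are even, and we decompose it into cycles in linear time. Traverse each
cycle, adding one on the edges crossed forwards and subtracting one on those crossed
backwards. This preserves the net outflow of every vertex and makes all amounts even and
nonnegative. Now divide by two and undo the splitting.
\end{proof}

Halving alone can greatly increase $\Phi_\bfx$ when $\bfx$ has many edges with small
counters. We therefore precede it by scouts. When the value of the flow reaches $M-2m$, the
algorithm performs a \emph{refresh}:
\begin{enumerate}
\item For each edge $e$ in a fixed order, do the following twice: draw a scout through $e$
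using the current flow, and add it to the flow.
\item Halve the resulting flow, which has value $M$, by Lemma~\ref{lem:halve}.
\end{enumerate}
Scouts are simulated internally. They are not played and need no feedback.

\begin{lemma}\label{lem:refresh}
Let $\bff\ge2$ be a flow of value $M-2m$, and let $\bff'$ be the outcome of a refresh. Then
$\bff'\ge2$, $|\bff'|=M/2$, and for every path $\bfx$,
\[
\bbE\big[\Phi_\bfx(\bff')\big]\le e^{4m/M}\,\Phi_\bfx(\bff).
\]
\end{lemma}

\begin{proof}
Let $e_j$ be the edge prescribed for the $j$-th scout, and let $\bff^{(j)}$ be the flow after
$j$ scouts. Thus $\bff^{(0)}=\bff$ and $|\bff^{(j)}|=M-2m+j$. Write $\bfg:=\bff^{(2m)}$. Every
edge receives at least two scouts, so $\bfg\ge4$. Hence $\bff'\ge3/2$, and $\bff'\ge2$ by
integrality. The value of $\bff'$ is given by Lemma~\ref{lem:halve}.

\emph{Effect of the scouts.} By Lemma~\ref{lem:walk}, and by Lemma~\ref{lem:identity} with
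$\bfh$ the unit vector of $e_j$,
\[
\bbE\big[\Phi_\bfx(\bff^{(j)})\,\big|\,\bff^{(0)},\dots,\bff^{(j-1)}\big]
=\Phi_\bfx(\bff^{(j-1)})\cdot\frac{|\bff^{(j-1)}|}{|\bff^{(j-1)}|-1}\cdot\theta_j,
\qquad\theta_j:=1-\frac{\bfx[e_j]}{\bff^{(j-1)}[e_j]}.
\]
The factor $\theta_j\ge1/2$ is determined before the $j$-th scout is drawn. We may therefore
divide by $\theta_1\cdots\theta_j$ and iterate. The ratios of values telescope, and we get
\begin{equation}\label{eq:scouts}
\bbE\Big[\frac{\Phi_\bfx(\bfg)}{\theta_1\cdots\theta_{2m}}\Big]
=\frac{M-1}{M-2m-1}\,\Phi_\bfx(\bff)\le e^{4m/M}\,\Phi_\bfx(\bff),
\end{equation}
where the inequality uses $M-2m-1\ge M/2$.

\emph{Effect of the halving.} Fix $e\in\bfx$. Counters only increase during the first step of
a refresh. Just before the two scouts prescribed for $e$, the counter of $e$ was therefore at
most $\bfg[e]-2$ and $\bfg[e]-1$, respectively. Since $\theta_j=1$ whenever $e_j\notin\bfx$,
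\[
\theta_1\cdots\theta_{2m}
\le\prod_{e\in\bfx}\Big(1-\frac1{\bfg[e]-2}\Big)\Big(1-\frac1{\bfg[e]-1}\Big)
=\prod_{e\in\bfx}\frac{\bfg[e]-3}{\bfg[e]-1}.
\]
Together with Lemma~\ref{lem:halve}, this shows that for every outcome of the scouts,
\[
\Phi_\bfx(\bff')=\prod_{e=(u,v)\in\bfx}\frac{2\bff'[u]-2}{2\bff'[e]-2}
\le\prod_{e=(u,v)\in\bfx}\frac{\bfg[u]-1}{\bfg[e]-3}
=\Phi_\bfx(\bfg)\prod_{e\in\bfx}\frac{\bfg[e]-1}{\bfg[e]-3}
\le\frac{\Phi_\bfx(\bfg)}{\theta_1\cdots\theta_{2m}}.
\]
Taking expectations and applying~\eqref{eq:scouts} finishes the proof.
\end{proof}

The cost $e^{4m/M}$ of a refresh depends neither on the length of $\bfx$ nor on how unlikely
$\bfx$ is to be played.

\subsection{Achieving Regret
\texorpdfstring{$\calO(\sqrt{dT\log(|\calX|/\delta)})$}{O(sqrt(dT log(|X|/delta)))}
in Linear Time}\label{sec:main}

We still need a starting flow. The sum of all paths has the right transition probabilities,
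but its value $N$ may be exponential in $m$. The following lemma, proved in
Appendix~\ref{app:init}, gives a substitute of value $3m$.

\begin{lemma}\label{lem:init}
In $\calO(m)$ time one can compute a floating-point number $\hat N\in[N,2N]$ and a flow
$\bff_1\ge3$ of value $3m$ such that $\Phi_\bfx(\bff_1)\le12mN^2\le24N^3$ for every path
$\bfx$.
\end{lemma}

Algorithm~\ref{alg:main} puts the pieces together. It makes no updates in the last $M$
rounds, so that the work of the final refresh can be charged to later plays.

\begin{algorithm}[ht]
\caption{Path reinforcement with scouts (even parameter $M$ with $8m\le M\le T$)}
\label{alg:main}
\DontPrintSemicolon
Let $\bff$ be the flow of Lemma~\ref{lem:init}.\;
\For{$t=1$ \KwTo $T$}{
  Draw $\bfx_t\sim\pi_\bff$, play it, and observe $\ell_t$.\;
  \If{$t\le T-M$}{
    With probability $\frac{|\bff|-1}{M}\cdot\frac{1-\ell_t}{2}$, set
    $\bff\gets\bff+\bfx_t$.\;
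    \If{$|\bff|=M-2m$}{
      For each edge $e$, twice: draw a scout $\bfz$ through $e$ and set
      $\bff\gets\bff+\bfz$.\;
      Halve $\bff$ by Lemma~\ref{lem:halve}.\;
    }
  }
}
\end{algorithm}

The value of the flow is $3m$ at the start and $M/2$ after each refresh. Since $M\ge8m$, both
numbers are at least $M/4$ below the threshold $M-2m$, and the update~\eqref{eq:update} adds
at most one per round. It follows that $\bff\ge2$ and $|\bff|\le M$ at all times, and that
\begin{equation}\label{eq:gap}
\text{at least $M/4$ rounds are played before the first refresh and between any two
refreshes.}
\end{equation}

\begin{lemma}\label{lem:regret}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)\le24M\ln(N/\delta)+\frac{32mT}{M}+\sqrt{2T\ln(2/\delta)}.
\]
\end{lemma}

\begin{proof}
Let $T':=T-M$, and let $J_t$ be the number of refreshes in the first $t$ rounds. For a path
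$\bfx$ and $0\le t\le T'$, define
\begin{equation}\label{eq:Z}
Z_t(\bfx):=\Phi_\bfx(\bff_{t+1})\,
\exp\Big(\frac1{2M}\sum_{\tau=1}^t\ip{\bfp_\tau-\bfx}{\bfy_\tau}-\frac{4m}{M}J_t\Big).
\end{equation}
Whether round $t$ ends with a refresh is determined by $\bff_t^+$. Conditioning first on
$\bff_t^+$, Lemmas~\ref{lem:refresh} and~\ref{lem:play} give
\[
\bbE_t\big[\Phi_\bfx(\bff_{t+1})\,e^{-4m(J_t-J_{t-1})/M}\big]
\le\bbE_t\big[\Phi_\bfx(\bff_t^+)\big]
\le\Phi_\bfx(\bff_t)\exp\Big(-\frac{\ip{\bfp_t-\bfx}{\bfy_t}}{2M}\Big).
\]
As $\bfp_t$ and $\bfy_t$ are $\calF_{t-1}$-measurable, this says that
$\bbE_t[Z_t(\bfx)]\le Z_{t-1}(\bfx)$. By Lemma~\ref{lem:init},
$\bbE[Z_{T'}(\bfx)]\le24N^3$.

By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have
$Z_{T'}(\bfx)\le48N^4/\delta$ for all paths $\bfx$. Recall that $\Phi_\bfx\ge1$, and that
$J_{T'}\le4T/M$ by~\eqref{eq:gap}. On this event, every path $\bfx$ thus satisfies
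\begin{equation}\label{eq:main}
\sum_{t=1}^{T'}\ip{\bfp_t-\bfx}{\bfy_t}\le2M\ln\frac{48N^4}{\delta}+\frac{32mT}{M}.
\end{equation}
The terms $\ip{\bfx_t-\bfp_t}{\bfy_t}$ are martingale differences, each confined to a
predictable interval of length two. By the Azuma--Hoeffding inequality, their sum over
$t\le T'$ is at most $\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. The last
$M$ rounds add at most $2M$ to the regret. Finally, $N\ge2$ implies
$1+\ln(48N^4/\delta)\le12\ln(N/\delta)$.
\end{proof}

For the running time we use the alias method~\cite{Wal77,Vos91}. Given $k$ positive integer
weights, it builds in $\calO(k)$ time and space a table from which an index can be drawn in
constant time, with probability exactly proportional to its weight.

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} can be implemented with $\calO(m)$ words of memory so that, on every
run, its total time is
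$\calO\big(m+\sum_{t=1}^T(\|\bfx_t\|_1+\bbE_t\|\bfx_t\|_1)\big)$.
\end{lemma}

\begin{proof}
We keep a sampler for each nonempty list $\delta^+(v)$ and $\delta^-(v)$. For a list of $k$
edges, the sampler consists of an alias table for an earlier snapshot of the counters and a
buffer array. The buffer has one entry for each increment since the snapshot, naming the
incremented edge. To sample, draw $i$ uniformly from $\{1,\dots,\bff[v]\}$. If the buffer has
an $i$-th entry, return it, and otherwise draw from the table. This returns $e$ with
probability $\bff[e]/\bff[v]$. When the buffer reaches $k$ entries, we rebuild the table and
empty the buffer. A step of a walk thus takes constant time, and an increment takes constant
amortized time. The samplers occupy $\calO(m)$ words, and no counter exceeds $M\le T$.

Apart from refreshes, the total time is therefore $\calO(m+\sum_t\|\bfx_t\|_1)$. Consider a
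refresh whose scouts have total length $\Lambda$, and note that $\Lambda\ge2m$. Drawing and
adding the scouts, halving, and rebuilding all samplers take amortized time $\calO(\Lambda)$.
Before the halving, the counters sum to at least $2m+\Lambda$. By Lemma~\ref{lem:halve} they
sum to at least $\Lambda/2$ afterwards, and this sum does not decrease until the next
refresh.

Let $I$ be the set of rounds played after this refresh and before the next one, or before the
end if there is no next one. For $t\in I$,
\[
\bbE_t\|\bfx_t\|_1=\frac{\|\bff_t\|_1}{|\bff_t|}\ge\frac{\Lambda}{2M}.
\]
We have $|I|\ge M/4$, by~\eqref{eq:gap} and because the last $M$ rounds contain no refresh.
Hence $\Lambda\le8\sum_{t\in I}\bbE_t\|\bfx_t\|_1$. The sets $I$ of different refreshes are
disjoint, and the lemma follows.
\end{proof}

We can now state the main theorem for the original graph $G$.

\begin{theorem}\label{thm:main}
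There is an algorithm that, for every DAG $G=(V,E)$, horizon $T$ and $\delta\in(0,1)$, and
against every adaptive adversary obeying Assumption~\ref{ass:loss}, guarantees
\[
\Reg(T)=\calO\Big(\sqrt{dT\log(|\calX|/\delta)}\Big),\qquad d=|E|-|V|+2,
\]
with probability at least $1-\delta$. It uses $\calO(|E|)$ words of memory. Its total running
time, including preprocessing, is $\calO\big(|E|+\bbE\sum_{t=1}^T\|\bfx_t\|_1\big)$ in
expectation and $\calO(|E|+KT)$ on every run. All hidden constants are absolute.
\end{theorem}

\begin{proof}
Construct $H$ and $\hat N$ by Lemmas~\ref{lem:contract} and~\ref{lem:init}, and set
$L:=\lceil\log_2\hat N\rceil+\lceil\log_2(1/\delta)\rceil$. Then $L\ge1$ and
$\ln(N/\delta)\le L=\calO(\log(N/\delta))$.

If $T<64mL$, play one fixed path throughout. The regret is at most $2T\le16\sqrt{mTL}$, and
the bounds on time and memory are clear.

Otherwise $\sqrt{mT/L}\ge8m\ge16$. Let $M$ be the least even integer that is at least
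$\sqrt{mT/L}$, so that $8m\le M\le\frac98\sqrt{mT/L}\le T$. Run Algorithm~\ref{alg:main} on
$H$ and expand each chosen path to $G$. Since $m\ge2$ and $\ln(2/\delta)\le L$,
Lemma~\ref{lem:regret} gives
\[
\Reg(T)\le(27+32+1)\sqrt{mTL}=60\sqrt{mTL}
\]
with probability at least $1-\delta$. In both cases the regret bound follows from $m\le2d$.
The bounds on time and memory follow from Lemmas~\ref{lem:contract} and~\ref{lem:time}, by
taking expectations or by using $\|\bfx_t\|_1\le K$.
\end{proof}

An algorithm that lists the edges of its paths cannot be faster than the size of its output.
Appendix~\ref{app:lower} shows that the term $KT$ is unavoidable even if it lists only the
edges that change.

\section{Applications}

Maiti et al.~\cite[Appendix~E]{MFJRF25} encode several decision sets as paths in a DAG, in
such a way that a decision and its path have the same loss. Theorem~\ref{thm:main} applies to
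these graphs without change. Their parameters are as follows.
\begin{itemize}
\item \emph{Multi-task bandits.} With $k$ tasks of $A\ge2$ arms each, the graph has
$\calO(kA)$ edges and $A^k$ paths of length $\calO(k)$. The hypercube is the case $A=2$.
\item \emph{Shortest walks.} Walks of at most $k$ steps in a directed graph with $n\ge2$ edges
unroll into a DAG with $\calO(kn)$ edges and at most $(n+1)^k$ paths of length $k$.
\item \emph{Colonel Blotto.} For $n\ge2$ soldiers and $k$ battlefields, a vertex records a
battlefield and the number of soldiers used so far. There are $\calO(kn^2)$ edges and at most
$(n+1)^k$ paths of length $k$.
\item \emph{Extensive-form games.} A game with terminal nodes $\mathcal Z$ and $N$ reduced pure
strategies gives a DAG with $\calO(|\mathcal Z|)$ edges and $N$ paths. The length of a path is
proportional to the size of its strategy, by which we mean the number of nodes reachable
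under that strategy.
\end{itemize}
Table~\ref{tab:apps} lists the resulting guarantees. In the first three cases, the amortized
time per round does not depend on the number of arms, edges or soldiers.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Decision set} & \textbf{Regret} & \textbf{Preprocessing} &
\textbf{Amortized time per round}\\
\midrule
Multi-task bandits & $k\sqrt{AT\log A}$ & $kA$ & $k$\\
Shortest walks & $k\sqrt{nT\log n}$ & $kn$ & $k$\\
Colonel Blotto & $kn\sqrt{T\log n}$ & $kn^2$ & $k$\\
Extensive-form games & $\sqrt{|\mathcal Z|T\log N}$ & $|\mathcal Z|$ &
expected size of the strategy\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:main} for constant $\delta$, up to absolute
constants.}
\label{tab:apps}
\end{table}

The potentials stay bounded throughout the run, so the same algorithm also competes with a
path that changes over time. The proof is in Appendix~\ref{app:tracking}.

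\begin{corollary}\label{cor:tracking}
Given an integer $S\ge0$, the algorithm of Theorem~\ref{thm:main} can be tuned, with the same
bounds on time and memory, so that the following holds with probability at least $1-\delta$.
For all sequences $\bfu_1,\dots,\bfu_T\in\calX$ that change at most $S$ times,
\[
\sum_{t=1}^T\ip{\bfx_t-\bfu_t}{\bfy_t}
=\calO\Big(\sqrt{dT\big(\log(|\calX|/\delta)+SK\log T\big)}\Big).
\]
\end{corollary}

\section{Conclusion and Future Work}

We have shown that the high-probability regret bound of exponential weights over all paths of
a DAG can be attained in time linear in the input and the output, using integer counters and
one random bit of feedback per round.

Some questions remain. Our time bound is amortized, because a refresh visits the whole graph.
Can its work be spread out so that every single round takes $\calO(K)$ time on a word RAM?
Lemma~\ref{lem:play} needs each loss to arrive before the next path is drawn. What can be
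proved when feedback is delayed, as it is in a network? Finally, which other combinatorial
sets admit an identity like that of Lemma~\ref{lem:identity}? Spanning trees are a natural
first case.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Multi-Armed Bandits.}
High-probability bounds go back to EXP3.P~\cite{ACFS02}, which gives each arm a bonus
inversely proportional to its probability. Our scouts serve a similar purpose, through the
factors $\theta_j$ in Lemma~\ref{lem:refresh}. Zimmert and Marinov~\cite{ZM24} showed that
updates which change the arm probabilities linearly can have near-optimal regret, and that
importance weighting can be avoided. Sato and Ito~\cite{SI25} implement EXP3 in constant time
per round. In our terms, these results concern a graph with two vertices.

\paragraph{Computationally Efficient Algorithms.}
Polynomial-time algorithms for adversarial linear bandits were given in~\cite{AHR08,HK16}
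with bounds in expectation, and in~\cite{LLWZ20,ZL22} with high-probability bounds that have a
larger dependence on the dimension. For DAGs, Maiti et al.~\cite{MFJRF25} combined Markov
sampling with a loss estimator on edges and vertices. They also proved a lower bound which
shows that $\sqrt{|E|T\log|\calX|}$ is the worst-case rate up to a factor
$\calO(\sqrt{\log|E|})$. Related estimators appear in~\cite{LM25,IJLMT25}. For subsets of a
fixed size the encoding as a DAG is lossy, and Bacchiocchi et al.~\cite{BCC26} obtain the
optimal regret directly, using a projection computed by the ellipsoid method.

\paragraph{Reinforced Walks and Urns.}
Moving the action probabilities towards a rewarded action is the linear reward--inaction
rule~\cite{NT89}. Depositing on the edges of a good path, and periodically shrinking all
deposits, is the basic mechanism of ant colony optimization~\cite{DMC96}. Kious et
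al.~\cite{KMS20} study the convergence of such processes to geodesics in a fixed graph. The
symmetry in the proof of Lemma~\ref{lem:identity} underlies the representation of directed
edge-reinforced walks as walks in a Dirichlet environment~\cite{ES02,Pem07}, and weights that
form a flow are known to behave well under time reversal in that model~\cite{Sab11}. We are
not aware of an earlier use of these facts to bound adversarial regret.

\section{DAGs: Additional Details}

\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

Call a vertex \emph{branching} if it has at least two outgoing edges. Starting from a vertex
$v$, follow the unique outgoing edges until a branching vertex or the sink is reached, and
call that vertex $\rho(v)$. In particular, $\rho(v)=v$ if $v$ is branching or the sink. All
values of $\rho$ are found in one pass in reverse topological order.

The vertices of $H$ are the branching vertices and the sink, and its source is $\rho(\src)$.
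For each edge $(u,v)$ of $G$ with $u$ branching, $H$ has an edge $(u,\rho(v))$. A path of $G$
is determined by its choices at branching vertices, which gives the bijection. A path of $H$
is expanded by following the forced edges. The loss of $(u,\rho(v))$ is the loss of $(u,v)$
plus that of the forced segment from $v$ to $\rho(v)$. The loss of the initial segment from
$\src$ to $\rho(\src)$ is added to every edge leaving $\rho(\src)$. Corresponding paths then
have equal losses. The algorithm never needs to compute these edge losses.

Since $N\ge2$, some vertex is branching, and so $m\ge2$. Moreover,
\[
m=\sum_{u\text{ branching}}|\delta^+(u)|
\le2\sum_{u\ne\snk}\big(|\delta^+(u)|-1\big)=2(d-1).
\]
It remains to show that $d-1\le N$. Mark one outgoing edge at each vertex other than the
sink, which leaves $d-1$ edges unmarked. For each unmarked edge $e$, take a path that passes
through $e$ and uses only marked edges afterwards. Then $e$ is the last unmarked edge of that
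path, so these $d-1$ paths are distinct. \qed

\subsection{Proof of Lemma~\ref{lem:init}}\label{app:init}

\paragraph{Approximate path counts.}
We first compute positive numbers $n^+(v)$ and $n^-(v)$ with $n^+(\snk)=n^-(\src)=1$ and
\begin{equation}\label{eq:counts}
n^+(u)\ge\sum_{(u,v)\in\delta^+(u)}n^+(v),\qquad
n^-(v)\ge\sum_{(u,v)\in\delta^-(v)}n^-(u),\qquad
n^+(\src),\ n^-(\snk)\in[N,2N].
\end{equation}
To do so, evaluate the two recurrences that count paths to the sink and from the source, in
floating-point arithmetic with a mantissa of $\lceil\log_2m\rceil+2$ bits, always rounding
upwards. Each recurrence makes at most $m$ additions, each with relative error at most
$1/(2m)$. Every count is thus overestimated by a factor of at most $(1+1/(2m))^m<2$. The
exponents are $\calO(m)$ and fit in a word. We set $\hat N:=n^+(\src)$.

\paragraph{Construction.}
Each edge starts with three units, which we extend forwards to the sink and backwards to the
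source. The forward extensions are recorded by nonnegative integers $a[\cdot]$. Process the
vertices in topological order. At the vertex $u$, set
\[
a[u]:=\sum_{e\in\delta^-(u)}(a[e]+3).
\]
If $u\ne\snk$, divide $a[u]$ among the outgoing edges so that
\[
a[e]\ge\Big\lfloor a[u]\,\frac{n^+(v)}{n^+(u)}\Big\rfloor\qquad\text{for each }e=(u,v).
\]
By~\eqref{eq:counts} these floors sum to at most $a[u]$, and the remainder goes to an
arbitrary outgoing edge. Symmetrically, process the vertices in reverse topological order. At
the vertex $v$, set $b[v]:=\sum_{e\in\delta^+(v)}(b[e]+3)$. If $v\ne\src$, divide $b[v]$ among
the incoming edges so that
\[
b[e]\ge\Big\lfloor b[v]\,\frac{n^-(u)}{n^-(v)}\Big\rfloor\qquad\text{for each }e=(u,v).
\]
Finally, let $\bff_1[e]:=a[e]+b[e]+3$.

The outflow of each vertex $v\ne\snk$ equals $a[v]+b[v]$, and so does the inflow of each
vertex $v\ne\src$. Hence $\bff_1$ is a flow with $\bff_1[v]=a[v]+b[v]$. We have
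$\sum_vb[v]=\sum_eb[e]+3m$ and $\sum_{v\ne\src}b[v]=\sum_eb[e]$, so $b[\src]=3m$. Since
$a[\src]=0$, the value of $\bff_1$ is $3m$.

In particular, all the integers above are at most $3m$. Each floor can be computed exactly in
constant time. It is zero if the two exponents differ by more than $\log_2(6m)$, and
otherwise it is a quotient of two integers of $\calO(\log m)$ bits. The total time is
$\calO(m)$.

\paragraph{Bounding the potential.}
Consider an edge $e=(u,v)$. By construction, $a[u]/(a[e]+1)\le n^+(u)/n^+(v)$. Therefore
\[
\frac{\bff_1[u]-1}{\bff_1[e]-1}
\le\frac{a[u]+b[u]}{(a[e]+1)+(b[e]+1)}
\le\max\Big\{\frac{n^+(u)}{n^+(v)},\ \frac{b[u]}{b[e]+1}\Big\}
\le\frac{n^+(u)}{n^+(v)}\cdot\frac{b[u]}{b[e]+1}.
\]
The last step holds because both entries of the maximum are at least one,
by~\eqref{eq:counts} and because $b[u]\ge b[e]+3$.

Let $\bar b[v]:=b[v]$ for $v\ne\snk$, and $\bar b[\snk]:=1$. Then
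$b[e]+1\ge\bar b[v]\,n^-(u)/n^-(v)$. For $v\ne\snk$ this holds by construction, and for
$v=\snk$ it holds because $n^-(u)\le n^-(\snk)$. Consequently,
\[
\frac{\bff_1[u]-1}{\bff_1[e]-1}
\le\frac{n^+(u)}{n^+(v)}\cdot\frac{\bar b[u]}{\bar b[v]}\cdot\frac{n^-(v)}{n^-(u)}.
\]
All three ratios telescope along a path $\bfx$, which gives
\[
\Phi_\bfx(\bff_1)\le n^+(\src)\cdot3m\cdot n^-(\snk)\le12mN^2.
\]
By Lemma~\ref{lem:contract}, $m\le2N$, so this is at most $24N^3$. \qed

\subsection{Proof of Corollary~\ref{cor:tracking}}\label{app:tracking}

In the proof of Theorem~\ref{thm:main}, increase $L$ by $SK\lceil\log_2T\rceil$. The case
$T<64mL$ and the analysis of time and memory are unchanged. In the remaining case we have
$m\le M\le T$. Hence $N\le m^K\le T^K$, and~\eqref{eq:potential} gives
$1\le\Phi_\bfx(\bff_t)\le T^K$ for all $\bfx$ and $t$.

Fix a sequence $\bfu_1,\dots,\bfu_T$ with at most $S$ changes, set $\bfu_0:=\bfu_1$, and let
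$\sigma_t$ be the number of changes up to round $t$. In place of~\eqref{eq:Z}, consider
\[
Z_t:=T^{-K\sigma_t}\,\Phi_{\bfu_t}(\bff_{t+1})\,
\exp\Big(\frac1{2M}\sum_{\tau=1}^t\ip{\bfp_\tau-\bfu_\tau}{\bfy_\tau}-\frac{4m}{M}J_t\Big).
\]
The bounds on the potential imply
$T^{-K\sigma_t}\Phi_{\bfu_t}(\bff_t)\le T^{-K\sigma_{t-1}}\Phi_{\bfu_{t-1}}(\bff_t)$. The
argument of Lemma~\ref{lem:regret} then shows that $\bbE_t[Z_t]\le Z_{t-1}$ for $t\le T-M$.

There are at most $N(NT)^S$ such sequences. After a union bound over them, the logarithm
in~\eqref{eq:main} grows by at most $S\ln(NT\cdot T^K)\le3SK\ln T$. Since
$12\ln(N/\delta)+3SK\ln T\le12L$, with probability at least $1-\delta$ the regret against
every such sequence is at most
\[
24ML+\frac{32mT}{M}+\sqrt{2TL}\le60\sqrt{mTL}.
\]
The corollary follows from $m\le2d$. \qed

\subsection{Lower Bound on the Running Time}\label{app:lower}

The adversary below penalizes the learner's previous decision. This idea is familiar from
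online learning with limited switching; see~\cite{AT18}.

\begin{proposition}\label{prop:time}
Let $G$ have vertices $v_0,\dots,v_K$, with $A\ge2$ parallel edges from $v_{i-1}$ to $v_i$ for
each $i$. Let $D$ be the number of pairs $(t,e)$ with $t\ge2$, $e\in\bfx_t$ and
$e\notin\bfx_{t-1}$. There is an adaptive adversary obeying Assumption~\ref{ass:loss} against
which every run of every algorithm satisfies
\[
D\ge K\Big(\frac{T-1}{2}-\Reg(T)\Big).
\]
In particular, a run with regret at most $(T-1)/4$ changes at least $K(T-1)/4$ edges.
\end{proposition}

\begin{proof}
Let $\bfy_1:=0$ and $\bfy_t:=\bfx_{t-1}/K$ for $t\ge2$. All path losses lie in $[0,1]$. The
learner's total loss is $T-1-D/K$. Averaged over all paths, the total loss of a fixed path is
$(T-1)/A$, so some path has total loss at most $(T-1)/2$. Hence
$\Reg(T)\ge(T-1)/2-D/K$.
\end{proof}

\end{document}
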